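# The Overall Error Rate of Stepwise Selection in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Backward stepwise selection deletes edges from a graph until every remaining edge is significant at a level $\alpha$. We relate $\alpha$ to the overall probability of retaining an edge that is absent from the true graph. If $m$ edges are absent and their variance inflation factors are at most $V$, then the large-sample limit of this probability is at most $2m\alpha^{1/V}$. The bound holds for undirected, bidirected, acyclic directed and chain graphs, and for every order of deletion. It follows from a reflection inequality that covers all $2^m$ submodels at once. The exponent is sharp: when $V\to\infty$ and $V=m^{o(1)}$, the level that backward selection requires is $m^{-(1+o(1))V}$. Without a bound on $V$, undirected graphs on $p$ vertices require the level $\exp\{-\Theta(p^2)\}$.

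*Key words and phrases.* Backward elimination, graphical model selection, simultaneous tests, reflection principle, variance inflation factor.

## 1. INTRODUCTION

A standard way to select a graphical model is to start from the complete graph, delete the least significant edge, refit, and repeat until all remaining edges are significant at a level $\alpha$. The same method is widely used to select variables in regression. Each test is carried out in a model chosen by the earlier tests, so the meaning of $\alpha$ for the final graph is unclear. Edwards (2000, pp. 158, 172) saw no clear relation between the individual levels and the overall error, and judged the sampling properties of the method to be apparently intractable. This led Drton and Perlman (2008) to propose SIN model selection, which tests each edge once and controls incorrect edge inclusion by Šidák's inequality; see also Drton and Perlman (2007).

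In this paper we determine the relation between the individual level and the overall error rate. As in the consistency theory for SIN, the distribution is fixed and the sample size $n$ grows. Let $\hat G$ be the selected graph and $G$ the true one. We prove that

$$
\lim_{n\to\infty}\Pr[\hat G\ne G]\;\le\;2\sum_{e\notin G}\alpha^{1/V_e},\tag{1.1}
$$

where $V_e$ is the variance inflation factor of the absent edge $e$. No sparsity, eigenvalue or decomposability condition is needed.

We also find the best possible critical values. With $m$ absent edges and $V_e\le V=o(m)$, the smallest normal critical value that protects against every overfitted graph is asymptotic to $\sqrt{2V\log(m/V)}$. Ordinary backward selection needs this entire value when $V\to\infty$ and $V=m^{o(1)}$. With unrestricted correlations, it needs a critical value of order $p$ for undirected graphs, whereas SIN uses about $2\sqrt{\log p}$.

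Earlier bounds that apply to arbitrary searches protect all tests in all submodels. These include Scheffé-type procedures (Aitkin, 1974) and the post-selection constants of Berk et al. (2013). The latter can be of order $\sqrt m$ even when $V=2$ (Bachoc et al., 2018, Prop. 4.2). Guarantees for backward regression by Couvreur and Bresler (2000) and Ament and Gomes (2021) depend on the Euclidean norm of the whole noise vector. Zhang (2011) obtains logarithmic thresholds for a forward-backward algorithm under sparse eigenvalue conditions. Fithian et al. (2015) replace the usual tests by conditional ones, and Mundry and Nunn (2009) study the usual procedure by simulation. Our improvement comes from the fact that a search can stop only where *all* retained edges are significant. The reflection that exploits this is modelled on the proof of Lévy's maximal inequality.

Section 2 reduces the problem to one about a normal vector. Section 3 proves the upper bounds, including a finite-sample version for regression. Sections 4 and 5 give the matching lower bounds. Three lemmas on normal samples are proved in the Appendix.

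## 2. GRAPHICAL MODELS AND STEPWISE SELECTION

**2.1. The models.** We observe a sample of size $n$ from $\mathcal N_p(\mu,\Sigma)$, with $\Sigma$ nonsingular. Fix one of the graph types of Drton and Perlman (2008): undirected graphs (UG), bidirected graphs (BG), acyclic directed graphs (ADG) with a given ordering, or LWF or AMP chain graphs with a given dependence chain.

Each type attaches one partial correlation $\rho_e$ to each pair $e=ij$. For example, one conditions on all other variables for a UG, on none for a BG, and on the other predecessors of $j>i$ for an ADG. We identify a graph $H$ with its edge set. Its model is defined by $\rho_e=0$ for $e\notin H$. The true graph is $G=\{e:\rho_e\neq0\}$. Its complement is $E_0$, and $m=|E_0|$.

Each saturated model has a standard smooth parameterization by covariances, concentrations or regression coefficients (Lauritzen, 1996; Andersson et al., 2001). In it, each $\rho_e$ is a separate coordinate multiplied by a smooth nonvanishing factor. Hence the sample partial correlations satisfy

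$$
\sqrt n\,(\hat\rho_e\mid e\in E_0)\xrightarrow{d}Z\sim\mathcal N_m(0,\Gamma),\tag{2.1}
$$

where $\Gamma$ is a nonsingular correlation matrix.

**2.2. Stepwise selection.** Let $d(e,H)$ be the likelihood ratio statistic for deleting $e$ from $H$, and put $c=\Phi^{-1}(1-\alpha/2)$.

**Definition 1.** *A graph $H$ is stable if $d(e,H)>c^2$ for all $e\in H$. Backward selection starts from the complete graph and repeatedly deletes an edge with the smallest $d(e,H)$, until it reaches a stable graph $\hat G$.*

For $T\subseteq E_0$ and $e\in T$, define

$$
Z^T=Z-\mathrm E[Z\mid Z_f,\ f\notin T],\qquad z_{e,T}=Z^T_e\big/\sqrt{\operatorname{Var}Z^T_e}.\tag{2.2}
$$

The vector $Z^T$ vanishes outside $T$. The *backward path* starts from $T=E_0$ and deletes an index with the smallest $|z_{e,T}|$ until no index is left. Put

$$
M=\max_{\emptyset\ne T\subseteq E_0}\ \min_{e\in T}|z_{e,T}|,\tag{2.3}
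$$

and let $B\le M$ be the same maximum taken over the backward path only.

**Lemma 2.** *As $n\to\infty$, the probability that some proper supergraph of $G$ is stable tends to $\Pr[M>c]$. Both $\Pr[\hat G\not\subseteq G]$ and $\Pr[\hat G\ne G]$ tend to $\Pr[B>c]$.*

*Proof.* The models are closed in the positive definite cone, and those that contain $\Sigma$ are smooth at $\Sigma$. Their likelihood ratio and Wald statistics therefore differ by $o_P(1)$ (van der Vaart, 1998, Ch. 16). Thus the deviances of the graphs $G\cup T$ converge jointly to $Z_D^t\Gamma_{DD}^{-1}Z_D$, where $D=E_0\setminus T$. Taking differences gives $d(e,G\cup T)\xrightarrow{d}z_{e,T}^2$, jointly over $T$ and $e\in T$.

Deleting an edge of $G$ gives a closed model that excludes $\Sigma$, so the corresponding statistic tends to infinity in probability. Ties among the $|z_{e,T}|$ for a given $T$, and ties with $c$, have probability zero. The continuous mapping theorem completes the proof. $\square$

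The absence of ties also shows that $\Pr[M>c]$ and $\Pr[B>c]$ are continuous in nonsingular $\Gamma$. If $\Gamma$ is block diagonal, the backward path interleaves the paths of the blocks, so $B$ is the largest of the blockwise values.

**2.3. Variance inflation.** The *variance inflation factor* of $e\in E_0$ is $V_e=(\Gamma^{-1})_{ee}$. Since conditioning reduces variance,

$$
1/V_e\le\operatorname{Var}Z^T_e\le1\qquad(e\in T).\tag{2.4}
$$

For the same reason, $V_e$ is at most the product of the diagonal entries for $e$ in the Fisher information matrix and in its inverse. Write $\Sigma^{-1}=\{\sigma^{ij}\}$ and $v_i=\sigma_{ii}\sigma^{ii}$. For a UG the two entries are $\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2$ and $\sigma^{ii}\sigma^{jj}$, so

$$
V_{ij}\le v_iv_j\Big(1+\frac{\sigma_{ij}^2}{\sigma_{ii}\sigma_{jj}}\Big)\le2v_iv_j.\tag{2.5}
$$

Interchanging $\Sigma$ and $\Sigma^{-1}$ gives $V_{ij}\le2v_iv_j$ for a BG. For an ADG, $V_{ij}\le v_i$ when $i<j$. All these bounds can be estimated consistently without knowing $G$.

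## 3. ERROR CONTROL FOR STEPWISE SELECTION

**3.1. A reflection inequality.**

**Theorem 3.** *For any positive numbers $b_e$,*

$$
\Pr\big[\exists\,T\neq\emptyset:\ |Z^T_e|>b_e\ \ \forall e\in T\big]\;\le\;2\Pr\big[\exists\,e:\ |Z_e|>b_e\big].\tag{3.1}
$$

*Proof.* For a vector $x$, let $\mathcal A(x)=\{e:|x_e|>b_e\}$. The centered normal vectors $Z^T$ and $Z-Z^T$ are independent. Changing the sign of the second shows that $2Z^T-Z$ has the same distribution as $Z$.

Suppose that $\mathcal A(Z)=\emptyset$ and $\mathcal A(Z^T)=T$. For $e\in T$ we have $|2Z^T_e-Z_e|>2b_e-b_e=b_e$. For $e\notin T$ we have $|2Z^T_e-Z_e|=|Z_e|\le b_e$. Hence $\mathcal A(2Z^T-Z)=T$, and therefore

$$
\sum_{T\ne\emptyset}\Pr[\mathcal A(Z)=\emptyset,\ \mathcal A(Z^T)=T]\le\sum_{T\ne\emptyset}\Pr[\mathcal A(Z)=T]=\Pr[\mathcal A(Z)\ne\emptyset].\tag{3.2}
$$

Adding the probability of $\{\mathcal A(Z)\neq\emptyset\}$ gives (3.1). $\square$

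Šidák's (1967) inequality states that $\Pr[|X_i|\le b_i\ \forall i]\ge\prod_i\Pr[|X_i|\le b_i]$ for any centered, jointly normal variables. It now gives the overall error rate.

**Theorem 4.** *For each of the five graph types and every $\Sigma$,*

$$
\lim_{n\to\infty}\Pr[\hat G\ne G]\le\Pr[M>c]\le2\Big\{1-\prod_{e\in E_0}\big[2\Phi(c/\sqrt{V_e})-1\big]\Big\}\le2\sum_{e\in E_0}\alpha^{1/V_e}.\tag{3.3}
$$

*Proof.* By (2.4), $|z_{e,T}|>c$ implies $|Z_e^T|>c/\sqrt{V_e}$. Lemma 2, Theorem 3 and Šidák's inequality give the first two bounds. The $\chi^2_1$ density is log-convex, hence so is its survival function. Thus $\Pr[\chi_1^2>c^2/V_e]\le\alpha^{1/V_e}$, which gives the last bound. $\square$

Since (3.3) bounds $M$, it applies to every search whose output is stable and contains $G$ with probability tending to one. Edges may be deleted in any order and may be reinserted. If $V_e\le V$ for all $e$, the individual level $\alpha=\{\delta/(p(p-1))\}^{V}$ guarantees an overall error rate of at most $\delta$. By Slutsky's lemma, $V$ may be replaced by a consistent estimate.

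**3.2. Improvement for large variance inflation.** Theorem 4 gives a critical value of about $\sqrt{2V\log m}$. The logarithm can be reduced.

**Theorem 5.** *Suppose that $V_e\le V\le m$ for all $e$, and let $b=\max\{4,\sqrt{2\log(2m/V)}\}$. Then*

$$
\Pr\big[M>(b+5)\sqrt V+t\big]\le\Phi(-t)\qquad(t\ge0).\tag{3.4}
$$

*Proof.* We regard events as sets of values of $Z$. For $T\neq\emptyset$ and signs $s\in\{\pm1\}^T$, define the convex sets

$$
\mathcal K=\{\max_e|Z_e|\le b\},\qquad\mathcal K_T=\mathcal K\cap\{\max_{e\in T}|z_{e,T}|\le b\},
$$

$$
\mathcal C_{T,s}(x)=\mathcal K\cap\{\min_{e\in T}s_ez_{e,T}>x\}.
$$

Since $2\Phi(-b)\le V/(2m)\le1/2$, Šidák's inequality gives $\Pr[\mathcal K]\ge e^{-V}$ and $\Pr[\mathcal K_T]\ge e^{-2V}$. By (2.4) and (3.2),

$$
\sum_{T,s}\Pr[\mathcal C_{T,s}(b\sqrt V)]\le1.\tag{3.5}
$$

Let $\lambda=4/b^2$, and define $x$ by $(1-\lambda)x-\lambda b=b\sqrt V$. Then $b\sqrt V\le x\le(b+3)\sqrt V$, and

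$$
(1-\lambda)\,\mathcal C_{T,s}(x)+\lambda\,\mathcal K_T\subseteq\mathcal C_{T,s}(b\sqrt V).
$$

Normal measure is log-concave (Prékopa, 1971), so the right side has probability at least $\Pr[\mathcal C_{T,s}(x)]^{1-\lambda}e^{-2V\lambda}$. Also $\Pr[\mathcal C_{T,s}(x)]\le e^{-x^2/2}$. Consequently

$$
\Pr[\mathcal C_{T,s}(x)]\le e^{\lambda(2V-x^2/2)}\Pr[\mathcal C_{T,s}(b\sqrt V)]\le e^{-3V/2}\Pr[\mathcal C_{T,s}(b\sqrt V)].
$$

Summing and using (3.5), we obtain

$$
\Pr[M\le x]\ge e^{-V}-e^{-3V/2}\ge e^{-2V}\ge\Phi(-2\sqrt V).
$$

Finally, $M$ is a 1-Lipschitz function of the standard normal vector $\Gamma^{-1/2}Z$. By Gaussian isoperimetry (Borell, 1975), $\Pr[M\le x]\ge\Phi(u)$ implies $\Pr[M\le x+h]\ge\Phi(u+h)$ for $h\ge0$. Take $h=2\sqrt V+t$. $\square$

**3.3. Finite samples.** Consider a normal linear model with an $n\times d$ design matrix $X$ of rank $d$, and let $\nu=n-d\ge1$. Let $S$ be the set of nonzero coefficients, and put $V_e=(X^tX)_{ee}((X^tX)^{-1})_{ee}$.

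**Proposition 6.** *The probability that, for some nonempty $T$ disjoint from $S$, every variable in $T$ has absolute $t$-statistic above $c$ in the regression on $S\cup T$ is at most*

$$
2\sum_{e\notin S}\Pr\Big[|t_\nu|>c\sqrt{\nu/(nV_e)}\Big].
$$

*Proof.* Let $Z$ consist of the full-model estimates of the zero coefficients. Their estimates in the regression on $S\cup T$ are $Z^T$. The full-model variance estimate $\hat\sigma^2$ is independent of $Z$. In every submodel, the squared standard error for $e$ is at least $\nu\hat\sigma^2/(n(X^tX)_{ee})$. Condition on $\hat\sigma$ and apply Theorem 3, whose proof does not use unit variances. $\square$

Conditionally on the regressors, this applies to ADG selection and to vertex-by-vertex UG selection.

**3.4. Example: A Markov chain.** Let $\sigma_{ij}=2^{-|i-j|}$, so that the true UG is a path. Then $v_i\le5/3$, and (2.5) gives $V_e<3$ for every $p$. For $p=100$ there are $m=4851$ absent edges. By (3.3), the critical value $c=8$ keeps the limiting error rate below $0.05$. The Scheffé critical value is about $71$.

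## 4. SHARP CRITICAL VALUES

**4.1. Statement of the result.** Fix $\delta\in(0,1)$. Let $c_M(m,V)$ be the smallest $c$ such that $\Pr[M>c]\le\delta$ for all $m\times m$ correlation matrices $\Gamma$ with $\max_eV_e\le V$. Define $c_B(m,V)$ in the same way, using $B$.

**Theorem 7.** *(i) If $V\ge1$ and $m/V\to\infty$, then $c_M(m,V)\sim\sqrt{2V\log(m/V)}$.*

*(ii) If $V\to\infty$ and $\log V=o(\log m)$, then $c_B(m,V)\sim\sqrt{2V\log m}$.*

The upper bounds follow from Theorem 5. For the lower bounds we construct matrices $\Gamma$ for which the error probability tends to one at any fixed smaller multiple of these values.

These matrices occur in graphical models. Take $p=m+1$, with $\Sigma^{-1}=\operatorname{diag}(\Gamma,1)$ for a UG or ADG and $\Sigma=\operatorname{diag}(\Gamma,1)$ for a BG. The edges at vertex $p$ are then absent, and their limiting correlation matrix is $\Gamma$. An arbitrarily small perturbation of $\Gamma$ makes all other edges present. For $V>1$ our matrices satisfy $V_e<V$, so the perturbation respects the constraint.

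**4.2. A family of correlation matrices.** Let $w=V-1>0$ and $\varepsilon=1/w$. Divide the indices into $K$ groups, called *bundles*. Let $x_{(i)}$ be the sum of a vector $x$ over bundle $i$, and let $\bar x$ be the average of these $K$ sums. Define $Q$ by

$$
x^tQx=\sum_ex_e^2+w\sum_{i=1}^K(x_{(i)}-\bar x)^2,\tag{4.1}
$$

and take $Z\sim\mathcal N(0,Q^{-1})$. Standardizing $Z$ does not affect the $z_{e,T}$. Since $Q\succeq I$, we have $V_e=Q_{ee}(Q^{-1})_{ee}<V$. For $e$ in bundle $i$ we may write

$$
(QZ)_e=\xi_e+\sqrt w\,(g_i-\bar g),
$$

where all $\xi_e$ and $g_i$ are independent standard normal. We call the $\xi_e$ *points*.

Suppose that $T$ contains $n_i\ge1$ points of bundle $i$, with mean $\mu_i$. Put

$$
r_i=\frac1{n_i+\varepsilon},\qquad R=\sum_ir_i,\qquad U=\sum_i\mu_i,\qquad\theta_i=\sqrt\varepsilon\,g_i+\varepsilon\mu_i,
$$

$$
\ell_i=\frac UR+\theta_i-\frac1R\sum_jr_j\theta_j,\qquad h_i=\mu_i-r_i\ell_i.\tag{4.2}
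$$

**Lemma 8.** *For $e\in T$ in bundle $i$,*

$$
z_{e,T}=\frac{\xi_e-h_i}{\sqrt{1-r_i+r_i^2/R}}.\tag{4.3}
$$

*In particular, if $n_i=1$ then $z_{e,T}=\ell_i\big/\sqrt{\varepsilon(1+\varepsilon)+1/R}$.*

*Proof.* On $T$, the vector $x=Z^T$ equals $Q_{TT}^{-1}(QZ)_T$ and has covariance matrix $Q_{TT}^{-1}$. The linear equations for $x$ read $x_e=\xi_e-h_i'$, where

$$
h_i'=w(x_{(i)}-\bar x)-\sqrt w(g_i-\bar g).
$$

Substituting $x_{(i)}=n_i(\mu_i-h_i')$ gives $h_i'=\mu_i-r_i(\lambda+\theta_i)$, with $\lambda=\bar x-\sqrt\varepsilon\,\bar g$. The identity $\sum_ih_i'=0$ determines $\lambda$ and yields $h_i'=h_i$.

Next, $Q_{TT}$ is a block diagonal matrix minus $(w/K)\mathbf 1\mathbf 1^t$. Its blocks $I+w\mathbf 1\mathbf 1^t$ have inverses $I-r_i\mathbf 1\mathbf 1^t$. The Sherman–Morrison formula gives $(Q_{TT}^{-1})_{ee}=1-r_i+r_i^2/R$. $\square$

*Proof of Theorem 7(i).* For $V=1$, take $\Gamma=I$. Otherwise use $K=\lceil V\log(m/V)\rceil$ bundles of size $\lfloor m/K\rfloor$, and let any unused coordinates be independent. Let $T$ consist of the largest point of each bundle. Write $\bar\mu=U/K$. Lemma 8 gives

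$$
\Big|z_{e,T}-\bar\mu\sqrt{V/(1+w/K)}\Big|\le|g_i-\bar g|+|\mu_i-\bar\mu|.
$$

By Gaussian concentration, the right side is $O_P(\sqrt{\log K})$ uniformly in $i$, and $\bar\mu=(1+o_P(1))\sqrt{2\log(m/V)}$. Since $w/K\to0$ and $\log K=o(V\log(m/V))$, the lower bound follows. $\square$

Choosing variables whose noise terms are aligned is also the mechanism of the lower bound of Berk et al. (2013). For part (ii) we must show that backward selection finds such a set by itself.

**4.3. Deletions within one bundle.** Consider $q$ independent standard normal points, and let $L=\sqrt{\log q}$ and $0<\varepsilon\le1$. A *run* is a sequence of steps of the following kind. When $N\ge2$ points with mean $\mu$ remain, a number $\ell>0$ is chosen arbitrarily, and a point $x$ nearest to

$$
h=\mu-\ell/(N+\varepsilon)
$$

is deleted. A run never deletes the largest point, because $h$ lies below the midpoint of the two largest remaining points.

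The next two lemmas hold for all runs simultaneously, so $\ell$ may depend on the other bundles in any way.

**Lemma 9.** *Fix $a\in(0,1/4)$. With probability $1-O(1/q)$ the sample is regular, in the following sense. All points have absolute value at most $2L$. The largest is at least $(1-a)\sqrt2L$. In every run, $|\mu|\le q^{-1/12}$ for as long as all steps have satisfied $\ell\le L$ and $|x-h|\le L/4$.*

**Lemma 10.** *Fix $\ell_0>0$. There is a constant $C_0$ such that, for all large $q$, some function $\omega\ge1$ of the sample has $\mathrm E\,\omega\le C_0$ and the following property. In every run, a step with $\ell\ge\ell_0$ that lowers the mean leaves it at least $-\omega$.*

**4.4. The backward path.** We use bundles of three sizes. The smaller bundles finish first and make $U$ large and positive. This forces the larger bundles to keep their largest points.

*Proof of Theorem 7(ii).* Fix $a\in(0,1/4)$ and a positive integer $A$. Take $C_0$ from Lemma 10 with $\ell_0=1/(16A)$. Put $\kappa=1/(50C_0)$, $k=\lceil V\rceil$ and $\Lambda=\sqrt{\log m}$. Form one matrix (4.1) with

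- $k$ bundles of size 2, called pairs;
- $\lfloor\kappa k\rfloor$ medium bundles of size $q_1=\lfloor m^{(a/(100A))^2}\rfloor$;
- $Ak$ large bundles of size $q_2=\lfloor m^{1-a}\rfloor$.

Let $L_j=\sqrt{\log q_j}$. Then $L_1\sim a\Lambda/(100A)$, $L_2\sim\sqrt{1-a}\,\Lambda$ and $\sqrt{\log K}=o(\Lambda)$. Let $\mathcal E$ be the event that all of the following hold.

(a) The sum of the pair means lies between $a\Lambda\sqrt k$ and $2a\Lambda\sqrt k$.

(b) All $|g_i|$, all half-distances within pairs, and all deviations of pair means from their average are at most $2\sqrt{\log K}$. The sum of the half-distances lies between $k/2$ and $k$.

(c) All medium and large bundles are regular.

(d) The sum of $\omega$ is at most $k/5$ over the medium bundles and at most $10C_0Ak$ over the large bundles.

Event (a) has probability $m^{-a^2+o(1)}$ and is independent of the others. Events (b) and (c) have probability tending to one, since a half-distance has mean $1/\sqrt\pi$ and $K=m^{o(1)}$. Event (d) has probability at least $0.8$ by Markov's inequality. Thus $\Pr[\mathcal E]=m^{-a^2+o(1)}$.

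Work on $\mathcal E$, with $m$ large. Suppose that no bundle is empty and that $U\ge a\Lambda\sqrt k/2$. Then $k/3\le R\le3Ak$ and $\max_i|\theta_i|=o(\Lambda/\sqrt k)$. Hence $\ell_i=(1+o(1))U/R$ uniformly, and

$$
U/(4Ak)\le\ell_i\le4U/k.\tag{4.4}
$$

By Lemma 8, a point that is alone in its bundle has $z_{e,T}\ge U/(9A\sqrt k)$. A bundle with at least two points and range at most $D$ contains a point with $|z_{e,T}|\le2D+4U/k$. Therefore, if such a bundle exists with

$$
D\le U/(20A\sqrt k),\tag{4.5}
$$

the next deletion does not empty a bundle. It is a step of a run, and since the denominator in (4.3) is at most one,

$$
|x-h|\le2D+4U/k.\tag{4.6}
$$

We now verify these conditions by induction along the path, in three stages.

*Stage 1: some pair is intact.* By induction, Lemma 9 applies to all medium and large bundles, whose total contribution to $U$ is therefore $o(1)$. A deletion in a pair raises its mean by its half-distance. Thus

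$$
a\Lambda\sqrt k-1\le U\le2a\Lambda\sqrt k+k+1.
$$

An intact pair has range $o(\Lambda)$, so (4.5) holds. The upper bounds in (4.4) and (4.6) are $o(\Lambda)$, so Lemma 9 still applies after the next deletion.

*Stage 2: no pair is intact, and some medium bundle has at least two points.* By induction, each medium bundle has mean at least $-\omega$, and Lemma 9 applies to the large bundles. Thus

$$
a\Lambda\sqrt k+k/4\le U\le3L_1k.
$$

Condition (4.5) holds with $D=4L_1$. By (4.4), $\ell_0\le\ell_i\le12L_1\le L_2$. By (4.6), $|x-h|\le20L_1\le L_2/4$. Lemmas 9 and 10 therefore preserve the induction hypothesis.

*Stage 3: only large bundles have more than one point.* Each medium bundle consists of its largest point, which is at least $L_1$. By induction, each large bundle has mean at least $-\omega$. Thus

$$
U\ge\lfloor\kappa k\rfloor L_1-10C_0Ak\ge\kappa kL_1/2.
$$

Since $k\to\infty$, this exceeds $a\Lambda\sqrt k/2$, and (4.5) holds with $D=4\Lambda$. Moreover $\ell_i\ge\ell_0$, so Lemma 10 preserves the induction hypothesis.

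The path therefore reaches the set $T$ consisting of the largest point of each bundle. There $U\ge Ak(1-a)\sqrt2L_2$ and $R\sim K$, where $Ak\le K\le(A+2)k$. By Lemma 8,

$$
B^2\ge\min_{e\in T}z_{e,T}^2\ge(1-o(1))\,(1-a)^3\Big(\frac A{A+2}\Big)^3\,2V\log m.\tag{4.7}
$$

This construction uses $m^{1-a+o(1)}$ coordinates. Let $\Gamma$ consist of $m^{a-o(1)}$ independent copies of it, with any remaining coordinates independent. Since $a>a^2$, the event $\mathcal E$ occurs in some copy with probability tending to one. Finally, take $a$ small and $A$ large in (4.7). $\square$

## 5. UNDIRECTED AND BIDIRECTED GRAPHS WITH ARBITRARY CORRELATIONS

**5.1. Statement of the result.** The embedding in Section 4.1 uses only $p-1$ absent edges. A graph can have order $p^2$ absent edges, but their correlation matrix is then severely constrained, since it is determined by the $p\times p$ matrix $\Sigma$. This constraint does not protect backward selection.

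**Theorem 11.** *Consider UGs or BGs on $p$ vertices.*

*(i) As $p\to\infty$, $\sup_\Sigma\Pr[M>p]\to0$.*

*(ii) For each $\delta>0$ there is $\kappa>0$ such that, for all large $p$, some $\Sigma$ has $\Pr[B>\kappa p]\ge1-\delta$.*

*Hence the largest individual level that guarantees a given overall error rate for all $\Sigma$ is $\exp\{-\Theta(p^2)\}$.*

The proof uses one more fact about normal samples.

**Lemma 12.** *Let $y_1<\dots<y_k$ be the ordered absolute values of $k$ independent standard normal variables, and let $F$ be the absolute value of another. Consider the event*

$$
F+\sum_{r\le N}y_r\ge2\sqrt{N+1}\,y_{N+1}+10\gamma(N+1)\qquad(0\le N<k).\tag{5.1}
$$

*As $k\to\infty$, its probability is $1-O(1/k)$ if $\gamma=1/(k+1)$, and is bounded away from zero if $\gamma=1/\sqrt{k+1}$.*

**5.2. Proof of Theorem 11.** Part (i) follows from $M^2\le Z^t\Gamma^{-1}Z\sim\chi^2_m$ and $m<p^2/2$.

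For (ii), it suffices to find a model on $5k+1$ vertices in which $\Pr[B>k/3]$ is bounded away from zero. We can then take a number of independent copies depending only on $\delta$, and add isolated vertices. The statistics within each copy form a diagonal block of $\Gamma$, so $B$ is at least the largest of the independent values for the copies.

*The model.* Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Put $\gamma_j=(k+1)^{-1/2}$ for $j\le3$ and $\gamma_j=(k+1)^{-1}$ for $j>3$. Use two sets of vertices, labelled by the vectors

$$
\{e_0,\ e_0\pm e_i:1\le i\le k\}\qquad\text{and}\qquad\{e_j,\ e_j\pm\gamma_je_0:1\le j\le k\}.
$$

The absent edges are $(e_0\pm e_i,\,e_j)$ and $(e_0,\,e_j\pm\gamma_je_0)$. Let $\Theta_0$ be block diagonal, with the Gram matrices of the two sets as its blocks. Let $\Theta_t=\Theta_0+tI+t^2A_G$, where $A_G$ is the adjacency matrix of $G$. For small $t>0$, this matrix is positive definite and has exactly the prescribed zeros. Take $\Sigma^{-1}=\Theta_t$ for a UG and $\Sigma=\Theta_t$ for a BG.

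In both cases, the sample versions of the entries $\Theta_{ab}$ and $\Theta_{cd}$ have asymptotic covariance $\Theta_{ac}\Theta_{bd}+\Theta_{ad}\Theta_{bc}$. As $t\to0$, the matrix $\Gamma$ therefore converges to the correlation matrix of

$$
F_j\pm\xi_{ij}\quad(\text{inner variables}),\qquad F_j\pm\gamma_jF_0\quad(\text{outer variables}),\tag{5.2}
$$

where all $F_j$ and $\xi_{ij}$ are independent standard normal. We first follow the backward path for (5.2). The variables with a given $j$ form *row $j$*.

Changing the sign of any $F_j$ or $\xi_{ij}$ permutes the variables (5.2) up to sign. We may therefore replace their realized values by absolute values. By Lemma 12 and the independence of the rows, with probability bounded away from zero, $F_0\le1$ and every row satisfies (5.1) with $\gamma=\gamma_j$. We also impose two conditions whose probability tends to one. First, all $F_j$ and $\xi_{ij}$ are at most $3\sqrt{\log k}$. Second, uniformly in $j\ge1$,

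$$
u_j:=\frac{F_j+\sum_i\xi_{ij}}{\sqrt{k+1}}=(1+o(1))u,\qquad u=\sqrt{2k/\pi}.
$$

*The path first deletes all inner minus variables.* Suppose that only such variables have been deleted, and that those in row $j$ are indexed by $i\in D$, with $|D|=N$. The residual of $F_j$ is

$$
s=\Big(F_j+\sum_{i\in D}\xi_{ij}\Big)\Big/(N+1),
$$

with variance $v=1/(N+1)$. The absolute statistics in this row are

$$
\frac s{\sqrt v}\quad(i\in D),\qquad\frac{|s\pm\xi_{ij}|}{\sqrt{1+v}}\quad(i\notin D),\qquad\frac{|s\pm\gamma_jF_0|}{\sqrt{v+\gamma_j^2}}.\tag{5.3}
$$

Let $N<k$. By (5.1), $s\ge10\gamma_j$, and some $i\notin D$ has $\xi_{ij}\le s/(2\sqrt v)$. The minus variable for this $i$ has statistic at most

$$
\max\Big\{\frac s{\sqrt{1+v}},\frac s{2\sqrt v}\Big\}<\frac{0.9\,s}{\sqrt{v+\gamma_j^2}},
$$

where we used $\gamma_j^2\le\min\{v,1/2\}$. The right side is a lower bound for the first and third expressions in (5.3). Each inner plus variable with $i\notin D$ has a larger statistic than its minus partner. Thus the minimum in this row is attained only by inner minus variables, and it is at most $3\sqrt{\log k}$. In a row with $N=k$, all statistics are of order $\sqrt k$. This proves the assertion.

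*The path next deletes all outer minus variables.* Their residuals are now proportional to $u_j-\tau_jF_0$, where $\tau_j=\gamma_j\sqrt{k+1}$. Suppose that those with $j\in J$ have been deleted. The residual of $F_0$ is

$$
s_0=\Big(F_0+\sum_{j\in J}\tau_ju_j\Big)\Big/\Delta,\qquad\Delta=1+\sum_{j\in J}\tau_j^2,
$$

with variance $1/\Delta$. Every remaining variable in a row $j\in J$ has absolute statistic $s_0\sqrt\Delta$. In any other row, the inner variables have statistic $u_j$, and the outer variables have

$$
|u_j\pm\tau_js_0|\big/\sqrt{1+\tau_j^2/\Delta}.
$$

Suppose that $J\subset\{1,2,3\}$ and $|J|=N\le2$. A remaining outer minus variable with $j\le3$ has statistic asymptotic to $u/\sqrt{(N+1)(N+2)}$, and its plus partner has a larger one. All other statistics are asymptotic to $u$ or, if $N\ge1$, to $Nu/\sqrt{N+1}$. Hence the outer minus variables of the first three rows are deleted first.

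From then on $4\le\Delta\le5$, so $s_0\sqrt\Delta\ge(3/\sqrt5-o(1))u>\max_ju_j$. Also $0<\tau_js_0\le(1/4+o(1))u$ for $j>3$. Thus each remaining outer minus variable has a statistic below $u_j$ and below that of its partner. This proves the second assertion.

After these deletions, all remaining statistics equal

$$
s_0\sqrt\Delta\ge\big(\sqrt{2/(5\pi)}-o(1)\big)k>k/3.
$$

*Return to $t>0$.* In every state considered above, the deleted variables are linearly independent and the remaining variables have positive residual variance. Couple the vectors for different $t$ as $\Gamma_t^{1/2}$ times one standard normal vector. The statistics in these states are then continuous at $t=0$. The argument used finitely many strict inequalities among them, and these persist for small $t$. By Fatou's lemma, some $t>0$ has $\Pr[B>k/3]$ at least half the probability of the event considered above. $\square$

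## 6. CONCLUDING REMARKS

The overall error rate of stepwise selection is governed by the variance inflation factors. Deleting edges can reduce the variance of a remaining estimate by a factor $V$. Theorems 4 and 7 show that multiplying the squared simultaneous critical value by this factor is essentially sufficient, and is necessary in the worst case.

Our bounds concern searches that end at a supergraph of the true graph. For a fixed distribution, this is the only way in which backward selection can fail as $n\to\infty$. At a fixed sample size, a weak true edge may be deleted and an absent edge kept in its place. Proposition 6 does not cover that event, whereas simultaneous tests in the saturated model do.

Two questions remain open. One is whether the factor 2 in (3.1) can be removed. The other is the exact constant for backward selection itself when $V$ is bounded or grows like a power of $m$. In those ranges Theorem 7 determines the constant only for $M$.

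## APPENDIX A. PROOFS OF THE LEMMAS ON NORMAL SAMPLES

Throughout, $q$ and $k$ are large, $\phi$ is the standard normal density, and $C$ denotes an absolute constant that may change from line to line.

*Proof of Lemma 9.* The two bounds on the extreme points fail with probability $O(1/q)$, by the usual normal tail estimates. The empirical distribution function is uniformly within $q^{-2/5}$ of $\Phi$, except with probability at most $2\exp(-2q^{1/5})$ (Massart, 1990). On these events, integration by parts gives

$$
\Big|\frac1q\sum_{\xi\in I}\xi-\int_Ix\phi(x)\,dx\Big|\le q^{-1/3}\quad\text{for every interval }I.\tag{A.1}
$$

Put $d=q^{-1/12}$. We show by induction that $|\mu|\le d/2$ and that all deleted points lie in $[-L/2,L/2]$. This holds initially by (A.1).

Under the induction hypothesis at least $q^{3/4}$ points remain. Hence $|h-\mu|\le d/8$, the next deleted point has $|x|\le L/2$, and its deletion changes the mean by at most $d/8$. In particular, all values of $h$ so far lie in $[-d,d]$. It remains to show that the mean cannot move away from zero when $|\mu|>3d/8$.

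The argument does not use the sign of $\ell$, so by symmetry suppose that $\mu<-3d/8$ and $x>\mu$. Then $h<-d/4$.

If a point in $[-d,d]$ remains, all earlier deletions were in $[-3d,3d]$. There were at most $Cdq$ of them, so $|\mu|\le2q^{-1/3}+Cd^2$. This is a contradiction.

Otherwise $x>d$. No point above $x$ has been deleted, because $x$ was always nearer to $h$. All remaining points below $x$ are at most $2h-x<-x-d/2$. By (A.1),

$$
\frac{N\mu}q\ge\phi(x)-\phi(x+d/2)-2q^{-1/3}\ge\phi(L/2)\big(1-e^{-d^2/2}\big)-2q^{-1/3}.
$$

The first term on the right has order $q^{-7/24}$, so the right side is positive. This contradicts $\mu<0$. $\square$

*Proof of Lemma 10.* Order the sample as $y_1>\dots>y_q$. Let $\mathcal G$ be the event that

$$
\max_r|y_r|\le2L,\qquad y_{\lceil L\rceil}\ge L,\qquad y_r+y_{q+1-r}\ge-2\quad\text{for all }r.
$$

The first two conditions fail with probability $O(1/q)$. If the third fails, then for some integer $s\ge1$ there are more points in $(-\infty,-s]$ than in $[s-1,\infty)$. To see this, take $s$ to be the integer part of $-\min\{y_r,y_{q+1-r}\}$. Let $\pi_-=\Phi(-s)$ and $\pi_+=\Phi(1-s)$. Exponential Markov's inequality bounds the probability for a given $s$ by

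$$
\sqrt{\pi_-/\pi_+}\;\exp\big\{-q(\sqrt{\pi_+}-\sqrt{\pi_-})^2\big\}.
$$

Since $\pi_-/\pi_+\le e^{1/2-s}$, summing separately over $s\le L$ and $s>L$ gives $\Pr[\mathcal G^c]=O(e^{-L/2})$.

On $\mathcal G^c$, set $\omega=1+\max_r|y_r|$. This has the required property, and contributes $o(1)$ to $\mathrm E\,\omega$ by the Cauchy–Schwarz inequality. On $\mathcal G$, set

$$
X_j=\sum_{r\le j}(y_r-y_j),\qquad J=\inf\{j:X_j\ge\ell_0/2\},\qquad\omega=1+4L/J.
$$

Given $y_j\ge L$, the unordered excesses of the larger points are independent and stochastically smaller than exponential variables of rate $L$. Hence $\mathrm E[X_j^2;\,y_j\ge L]\le j^2/L^2$. Since $X_j$ increases with $j$, it follows that $\Pr[\mathcal G,\ L/J\ge t]\le4/(\ell_0t)^2$ for $t\ge1$. Thus $\mathrm E\,\omega$ is bounded.

Now work on $\mathcal G$, and consider a step that lowers the mean from $\mu$ to $\mu'$. It deletes a point $x>\mu>h$. Every remaining point below $x$ is at most $2h-x$, while

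$$
\mu'=\mu-\frac{x-\mu}{N-1}\ge2\mu-x>2h-x.
$$

So in any run, a point that is once at or below the mean stays there. The point $x$ has therefore been above every earlier mean, and hence above every earlier $h$. It follows that no larger point has been deleted.

Thus $x=y_j$ for some $j$, and the current set consists of $y_1,\dots,y_j$ and $i=N-j\ge1$ lower points. The $r$th smallest lower point is at least $y_{q+1-r}\ge-y_r-2$.

If $i<j$, pair the lower points with $y_1,\dots,y_i$. The unpaired points that survive the step exceed $\mu'$, so

$$
(i+j-1)\mu'\ge-2i+(j-1-i)\mu'.
$$

Hence $\mu'\ge-1$.

If $i\ge j$, the $j$th smallest lower point lies between $-x-2$ and $2h-x$. Hence $\mu>h\ge-1$. The deviations from the mean sum to zero, so

$$
\sum_{r\le j}(y_r-\mu)\ge i\{x-\mu+2(\mu-h)\}.
$$

When $\ell\ge\ell_0$, this gives $X_j\ge2i(\mu-h)\ge N\ell/(N+\varepsilon)\ge\ell_0/2$. Therefore $N-1\ge j\ge J$, and $\mu'\ge-1-4L/J=-\omega$. $\square$

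*Proof of Lemma 12.* Event (5.1) is $\{F\ge\Omega\}$, where $\Omega=\max_{0\le N<k}\Omega_N>0$ and

$$
\Omega_N=2\sqrt{N+1}\,y_{N+1}+10\gamma(N+1)-\sum_{r\le N}y_r.
$$

Let $N_0$ be the least positive integer such that $N/(2k)\le y_N\le4N/k$ whenever $N_0\le N\le k/2$. For $N\le k/2$, the expected number of sample values below $N/(2k)$ is at most $0.4N$, and the expected number below $4N/k$ is at least $1.9N$. Binomial tail bounds show that $N_0$ has an exponential tail, uniformly in $k$. Hence the event

$$
\mathcal H=\{N_0\le k/8,\ y_k\le2\sqrt{\log k}\}
$$

has probability $1-O(1/k)$.

On $\mathcal H$ we bound $\Omega_N$ in three ranges. For $N<2N_0$, we have $\Omega_N\le CN_0^{3/2}/k+20\gamma N_0$. For $2N_0\le N\le k/2-1$,

$$
\Omega_N\le\frac{8(N+1)^{3/2}}k+10\gamma(N+1)-\frac{N^2}{8k}\le C\Big(\frac1k+\gamma^2k\Big).
$$

For larger $N$, the subtracted sum is at least $k/C$ and the other terms are $O(\sqrt{k\log k})$, so $\Omega_N<0$. Consequently

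$$
\mathrm E[\Omega;\,\mathcal H]\le C(1/k+\gamma^2k).
$$

The variable $F$ is independent of the $y_r$ and has density at most one. For $\gamma=1/(k+1)$, this gives $\Pr[F<\Omega]=O(1/k)$. For $\gamma=1/\sqrt{k+1}$, Markov's inequality gives $\Pr[\Omega\le C]\ge1/2$, and so $\Pr[F\ge\Omega]\ge\Pr[F\ge C]/2>0$. $\square$
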